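# Treewidth of the Solution in Overlapping Group Sparsity and Submodular Minimization: Hardness and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection onto a sparsity model with overlapping groups is known to be tractable when the whole group structure has small treewidth. We show that, for models that reduce to submodular minimization, small treewidth is needed only on the support of the solution. Our main result is a deterministic algorithm that minimizes a submodular energy on an arbitrary $N$-vertex graph under a cardinality constraint. If every optimal solution induces a subgraph of treewidth at most $t$, it finds one in time $2^{O(t^2\log^4 N)}$ times a polynomial in the input length, however large the solution is. Under the corresponding promise, this gives exact projections for arbitrary groups when sparsity counts the groups that a vector touches. It also gives exact best $k$-group approximations when the intersection graph is bipartite, and an exact algorithm for densest $k$-subgraph. Without the promise, best $k$-group approximation is NP-hard already on voxel grids with two layers. Under the exponential time hypothesis, the running time of the main algorithm cannot be improved to $N^{o(t)}$.

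## 1 Introduction

Group penalties favor vectors that are explained by a few groups from a collection $\mathcal G$. When the groups overlap, there are two standard ways to count the groups used by a support $A\subseteq[n]$:

$$\mathrm{cov}(A):=\min\Big\{|\mathcal X|:\mathcal X\subseteq\mathcal G,\ A\subseteq\bigcup\nolimits_{G\in\mathcal X}G\Big\},\qquad \mathrm{ov}(A):=|\{G\in\mathcal G:G\cap A\ne\emptyset\}|.$$

The *cover count* underlies the latent group lasso and the latent $k$-group support norm studied by Lim and Wright [16]. The *overlap count* underlies the overlapping group lasso [4, 14]. For either count $F$, the basic computational task is the projection

$$\min_x\ \|y-x\|_2^2\quad\text{such that}\quad F(\operatorname{supp}(x))\le k. \tag{1}$$

This is the inner step of hard thresholding methods, and it evaluates the dual of the associated $k$-support norm. It is NP-hard for both counts.

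For the cover count, Lim and Wright solve (1) in time exponential only in the treewidth of the group intersection graph. They leave open the grid graphs that arise from pixels and voxels. Their parameter measures the entire dictionary of groups, most of which may play no part in the answer. A thin vessel in a voxel image, for example, meets a tree-like set of groups inside a structure of very large treewidth. We ask whether the exponential cost can be charged to the solution alone.

There are good reasons to doubt this. Optimizing over the subgraphs of small treewidth in an arbitrary graph includes the independent set problem. A dynamic program that follows a tree decomposition of the unknown solution cannot remember which vertices it has used, so it counts some of them twice. Color coding repairs this at a cost exponential in $k$.

Our main contribution is to show that submodularity and optimality together remove the obstacle. We minimize a submodular energy under a linear budget, on any graph, with an exponent that is polynomial in the treewidth of the optimal supports and in $\log N$ (Theorem 3.1). The variables may take ordered values, and the budget may have small integer coefficients of either sign. The running time is quasi-polynomial whenever all optimal supports have polylogarithmic treewidth. The algorithm relies on this promise and does not verify it.

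The theorem solves (1), under the promise, for the overlap count with arbitrary groups. It does the same for the cover count when the intersection graph is bipartite, which includes grid graphs of every dimension (Theorem 4.1). Some assumption is necessary on voxel grids, where we prove NP-hardness (Theorem 2.1). With no promise on the solution, we also obtain an exponent sublinear in $k$, up to logarithmic factors, on all graph classes with strongly sublinear separators (Corollary 4.3).

**Related Work.** Baldassarre et al. [6] solve (1) for the cover count when the intersection graph is a forest. Lim and Wright [16] extend this to bounded treewidth. Bah, Kurtz and Schaudt [5] use the treewidth of the incidence graph instead, and prove hardness for $2\times2$ pixel windows. Hardness for general bipartite intersection graphs is due to Joret and Vetta [15], among others.

Svitkina and Fleischer [19] prove strong oracle lower bounds for submodular minimization with a cardinality constraint. Parametric minimization solves the problem for some values of $k$, which the user cannot choose [18]. The treewidth of a solution is exploited by color coding [2], at a cost of $2^{O(k)}$, and by Fomin and Villanger [11], whose running time depends on the number of potential maximal cliques of the input. We know of no earlier exact algorithm for our problems that avoids both kinds of dependence. For densest $k$-subgraph on planar graphs, an algorithm subexponential in $k$ was recently given in [7].

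Our proof borrows three ideas. One is the pigeonhole argument that bounds supports in integer programming [10]. Another is prediction by counting shattered sets, from the work of Alon, Hanneke, Holzman and Moran on partial concept classes [1]. The third is the split by degree in Yannakakis's protocol for cliques and independent sets [20].

**Notation and Preliminaries.** There are $n$ coordinates and $m$ groups, and $y$ is rational. The vector $s_A$ agrees with $s$ on $A$ and is zero elsewhere. The symbols $\le$, $\vee$ and $\wedge$ denote the coordinatewise order, maximum and minimum. In a graph, $\partial Q$ is the set of vertices outside $Q$ that have a neighbor in $Q$. We use two published facts about graphs with $\nu$ vertices.

- **(F1)** If the treewidth is at most $t$, there is a rooted tree decomposition with bags of size at most $3t+3$ and depth $O(\log\nu)$, with an absolute constant [8].
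- **(F2)** In time $\nu^{O(t)}$ one can find a tree decomposition of width at most $t$ or determine that none exists [3].

## 2 The Width of a Support

For $A\subseteq[n]$, let $J_A$ be the bipartite graph on $A\cup\mathcal G$ that joins each coordinate in $A$ to the groups containing it. The *support width* of a vector $x$ is

$$\mathrm{sw}(x):=\text{the treewidth of }J_{\operatorname{supp}(x)}.$$

This is at most the treewidth of $J_{[n]}$, the parameter of [5]. That parameter in turn exceeds the treewidth of the intersection graph by at most one, because the groups containing a coordinate form a clique and so share a bag. Unlike both, $\mathrm{sw}(x)$ ignores all overlaps outside the support of $x$.

**Hardness Results.** The first part of the next theorem answers the question of Lim and Wright for voxel grids. The second limits the possible dependence on the support width.

**Theorem 2.1.**

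*(a) For the cover count, problem (1) is NP-hard even if $y\in\{0,1\}^n$ and the intersection graph is an $\ell\times\ell\times2$ grid.*

*(b) Assume the exponential time hypothesis [13]. For the overlap count, there is no algorithm with running time $g(t)(n+m)^{o(t)}$, for any computable $g$, that solves (1) whenever all optimal solutions have support width at most $t$.*

## 3 An Algorithm for Budgeted Submodular Minimization

Let $H$ be a graph on $V$. We consider energies

$$f(s)=\sum\nolimits_K f_K(s_K),\qquad s\in\{0,1,\dots,q\}^V,$$

where $K$ ranges over a given list of cliques of $H$. The terms are integer-valued and can be evaluated in polynomial time. We assume that $f$ is *submodular*:

$$f(s\vee s')+f(s\wedge s')\le f(s)+f(s').$$

The budget is $w(s)=\sum_v w_v(s_v)$, where each $w_v$ is integer-valued and $w_v(0)=0$. The problem is

$$\min_s\ f(s)\quad\text{such that}\quad k_1\le w(s)\le k_2. \tag{2}$$

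Put $W:=\sum_v\max_j|w_v(j)|$ and $N:=\max\{2,|V|,q,W\}$. For a cardinality constraint, $W=|V|$.

**Theorem 3.1.** *There is a deterministic algorithm that, given a feasible instance of (2) and an integer $t\ge1$, runs in time $2^{O(t^2\log^4N)}$ times a polynomial in the input length. If $H[\operatorname{supp}(s)]$ has treewidth at most $t$ for every optimal $s$, it returns an optimal solution. It suffices that this hold for the lexicographically smallest optimal $s$.*

Submodularity is essential. The energy $\sum_{uv\in E(H)}s_us_v$ with $q=1$ and $\sum_v s_v=k$ encodes independent set, and on yes-instances every optimal support is edgeless.

We first break ties. Number the variables $1,\dots,|V|$ and replace $f$ by

$$(q+1)^{|V|}f(s)+\sum\nolimits_v(q+1)^{|V|-v}s_v.$$

This preserves submodularity and $H$, and makes the lexicographically smallest optimum the unique one. We call it $s^*$.

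### 3.1 Rules and Exchanges

The algorithm stores implications about $s^*$ in place of partial solutions. Valid implications can be combined even when they overlap, so nothing is counted twice.

A *rule* is a pair $r=(c,z)$ of vectors in $\{0,\dots,q\}^V$ with disjoint supports $C$ and $Q$, where $Q\neq\emptyset$.

- The rule is *sound* if $c\le s^*$ implies $z\le s^*$.
- It is *exact* if $c+z$ agrees with $s^*$ on $C\cup Q\cup\partial Q$. Exact rules are sound.
- Two rules are *compatible* if $Q\cap(C'\cup Q')=\emptyset$ and $Q'\cap(C\cup Q)=\emptyset$.

An exact rule describes a place where $s^*$ can be lowered at a known cost. An unsound rule describes a place where $s^*$ can be raised, and submodularity bounds that cost. The same numbers serve for both purposes.

A *test* is a pair $a=(r,\mu_a)$ such that $\mu_a=w(z)-w(z')$ for some $0\le z'\le z$ with $z'\ne z$. Its *price* is

$$\pi_a:=\max\{f(c+z)-f(c+z'):\ 0\le z'\le z,\ z'\ne z,\ w(z)-w(z')=\mu_a\}. \tag{3}$$

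The test is *removable* if $r$ is exact. It is *addable* if $r$ is unsound and $\mu_a=w(z)-w(z\wedge s^*)$. Every unsound rule has an addable test, and no test is both removable and addable. Tests are compatible when their rules are. In particular, a test is incompatible with itself and with the other tests of its rule.

A *signed test* is a pair $(a,\sigma)$ with $\sigma=\pm1$. It is *true* if $\sigma=+1$ and $a$ is addable, or if $\sigma=-1$ and $a$ is removable. A set of signed tests is *consistent* if its members are pairwise compatible and every nonempty subset $I$ satisfies

$$\sum\nolimits_{(a,\sigma)\in I}\sigma\mu_a=0\quad\Longrightarrow\quad\sum\nolimits_{(a,\sigma)\in I}\sigma\pi_a>0. \tag{4}$$

Consistency can be checked without knowing $s^*$.

**Lemma 3.2.** *Every set of pairwise compatible true signed tests is consistent.*

### 3.2 Selecting Sound Rules

Let $Z$ be a set of signed tests. A set $T$ of tests, none of which occurs in $Z$, is *free for $Z$* if $Z\cup\{(a,\sigma_a):a\in T\}$ is consistent for every choice of signs. Put $D:=\lceil\log_2(4W+2)\rceil$.

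**Lemma 3.3.** *Every free set has at most $D$ elements.*

Thus only logarithmically many compatible tests can have independent outcomes. The next proposition uses this to separate a compatible family of exact rules from all unsound rules with few guesses, regardless of the size of the family.

**Proposition 3.4.** *Let $\mathcal R$ be a set of rules with at most $\Lambda\ge2$ tests in total, whose prices are given. In time $2^{O(D\log^2\Lambda)}$ times a polynomial, one can list $2^{O(D\log^2\Lambda)}$ subsets of $\mathcal R$ with the following property. For every family $\mathcal P\subseteq\mathcal R$ of pairwise compatible exact rules, some listed subset contains $\mathcal P$ and consists only of sound rules.*

### 3.3 Assembling the Solution

For a set $\mathcal A$ of rules and a vector $b$, define

$$\mathrm{cl}_{\mathcal A}(b):=b\vee\bigvee\{z:(c,z)\in\mathcal A,\ c\le b\}.$$

If all rules in $\mathcal A$ are sound and $b\le s^*$, then $\mathrm{cl}_{\mathcal A}(b)\le s^*$.

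**Expansion:** We build a set of rules $\mathrm{Expand}(\mathcal A)$ as follows.

1. For each $b$ with at most $3t+3$ nonzero entries, compute $e=\mathrm{cl}_{\mathcal A}(b)$.
2. For each $C\subseteq\operatorname{supp}(b)$ and each component $Q$ of $H[\operatorname{supp}(e)\setminus C]$ of treewidth at most $t$, include the rule $(e_C,e_Q)$.

**Main Process:** Let $h=O(\log N)$ be the depth bound in (F1) for $|V|$ vertices.

1. Start with $\mathcal A=\emptyset$.
2. Repeat $h+1$ times: apply Proposition 3.4 to $\mathrm{Expand}(\mathcal A)$, and branch on each listed subset as the new $\mathcal A$.
3. Return the best feasible vector $\mathrm{cl}_{\mathcal A}(0)$ found on any branch.

For the analysis, fix a decomposition of $H[\operatorname{supp}(s^*)]$ as in (F1), with the root at depth $0$. Let $S_j$ consist of the vertices of $\operatorname{supp}(s^*)$ all of whose bags have depth at least $j$. Then $S_0=\operatorname{supp}(s^*)$ and $S_{h+1}=\emptyset$. Define

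$$\mathcal P_j:=\{(s^*_{\partial P},\,s^*_P):P\text{ is a component of }H[S_j]\}.$$

These rules are exact. They are pairwise compatible because $\partial P\cap S_j=\emptyset$.

**Lemma 3.5.** *If all rules in $\mathcal A$ are sound and $\mathcal P_{j+1}\subseteq\mathcal A$, then $\mathcal P_j\subseteq\mathrm{Expand}(\mathcal A)$.*

**Lemma 3.6.** *For any $\mathcal A$, the set $\mathrm{Expand}(\mathcal A)$ has $N^{O(t)}$ tests. These tests and their prices can be computed in time $N^{O(t)}$ times a polynomial in $|\mathcal A|$ and the input length.*

The number of tests does not grow from one level to the next, since a rule is determined by a few entries once $\mathcal A$ is fixed. Theorem 3.1 follows by induction over the levels. Appendix B contains the proofs.

## 4 Consequences for Sparse Approximation

**Theorem 4.1.** *Suppose that every optimal solution of (1) has support width at most $t$, where $t\geq 1$. Then (1) can be solved exactly in time $2^{O(t^2\log^4(n+m))}$ times a polynomial in the input length, in each of the following cases:*

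*(a) $F=\mathrm{ov}$ and the groups are arbitrary;*

*(b) $F=\mathrm{cov}$ and the intersection graph is bipartite.*

The same algorithm handles two other standard problems, on arbitrary graphs.

**Corollary 4.2.** *Let $H=(V,E)$ be any graph and let $N=\max\{2,|V|,q\}$. If every optimal support induces a subgraph of treewidth at most $t$, where $t\geq1$, the following problems can be solved exactly in time $2^{O(t^2\log^4N)}$ times a polynomial in the input length:*

*(a) densest $k$-subgraph with nonnegative rational edge weights (here $q=1$);*

*(b) $k$-sparse total variation denoising on quantized nonnegative values, and more generally*

$$\min\Big\{\sum\nolimits_{v}\ell_v(x_v)+\sum\nolimits_{uv\in E}\psi_{uv}(x_u-x_v):\ x\in\{0,\dots,q\}^V,\ \|x\|_0\le k\Big\},$$

*where the $\ell_v$ are arbitrary, the $\psi_{uv}$ are convex, and all are given by rational tables.*

Our last consequence needs no promise on the solution. Fix $\gamma>0$ and $0<\delta\le1$. We say that $H$ has *$(\gamma,\delta)$-separators* if each subgraph with $\nu$ vertices has a set of at most $\gamma\nu^{1-\delta}$ vertices whose removal leaves components with at most $2\nu/3$ vertices. Grids of any fixed dimension are examples.

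**Corollary 4.3.** *If $H$ has $(\gamma,\delta)$-separators and every feasible vector has at most $k$ nonzero entries, then (2) can be solved exactly in time $2^{O(k^{1-\delta/3}\log^4N)}$ times a polynomial in the input length. The implied constant depends on $\gamma$ and $\delta$.*

## 5 Discussion and Extensions

For budgeted submodular minimization, the treewidth of the input can be replaced by that of the optimal supports, at a quasi-polynomial cost. Unless NP has quasi-polynomial algorithms, any NP-hardness reduction to (2) with polynomially bounded $q$ and $W$ must therefore produce optimal solutions of more than polylogarithmic treewidth.

The result is a complexity bound, and we do not propose the algorithm for practical use. It is polynomial in neither $N$ nor $2^t$, and there is a gap between $t^2$ in Theorem 3.1 and $t$ in Theorem 2.1(b). We do not know whether bipartiteness is needed in Theorem 4.1(b). We also do not address the worst case of (1) on planar grids.

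The proof uses the optimality of $s^*$ throughout. It would be valuable to find, on every instance, a feasible solution at least as good as the best one of small treewidth. Such a guarantee would be better suited to convex programs with $k$-support penalties, whose intermediate projections need not satisfy our promise.

## References

[1] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[2] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.

[3] S. Arnborg, D. Corneil, A. Proskurowski. Complexity of finding embeddings in a k-tree. SIAM J. Algebraic Discrete Methods, 1987.

[4] F. Bach. Structured sparsity-inducing norms through submodular functions. NIPS, 2010.

[5] B. Bah, J. Kurtz, O. Schaudt. Discrete optimization methods for group model selection in compressed sensing. arXiv:1904.01542.

[6] L. Baldassarre, N. Bhan, V. Cevher, A. Kyrillidis, S. Satpathi. Group-sparse model selection: hardness and relaxations. IEEE Trans. Inf. Theory, 2016.

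[7] M. Bentert, F. Fomin, P. Golovach. A framework for parameterized subexponential-subcubic-time algorithms for weighted problems in planar graphs. arXiv:2604.00891.

[8] H. Bodlaender. NC-algorithms for graphs with small treewidth. WG, 1988.

[9] J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci., 2006.

[10] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. Oper. Res. Lett., 2006.

[11] F. Fomin, Y. Villanger. Finding induced subgraphs via minimal triangulations. STACS, 2010.

[12] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. Theor. Comput. Sci., 1976.

[13] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. J. Comput. Syst. Sci., 2001.

[14] R. Jenatton, J.-Y. Audibert, F. Bach. Structured variable selection with sparsity-inducing norms. JMLR, 2011.

[15] G. Joret, A. Vetta. Reducing the rank of a matroid. Discrete Math. Theor. Comput. Sci., 2015.

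[16] C. H. Lim, S. J. Wright. k-support and ordered weighted sparsity for overlapping groups: hardness and algorithms. NIPS, 2017.

[17] R. Lipton, R. Tarjan. Applications of a planar separator theorem. SIAM J. Comput., 1980.

[18] K. Nagano, Y. Kawahara, K. Aihara. Size-constrained submodular minimization through minimum norm base. ICML, 2011.

[19] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci., 1991.

## A Hardness Results

**Proof of Theorem 2.1(a).** We reduce from minimum bisection, which is NP-hard [12]. Let $\Gamma$ be a graph on $[\nu]$, with $\nu$ even. Take the grid on $\{0,\dots,\nu+1\}^2\times\{0,1\}$ and give $(i,j,l)$ the sign $\chi=(-1)^{i+j+l}$.

For $i\in[\nu]$, let $R_i$ consist of the vertices $(i,j,0)$ and $(j,i,1)$ for $j\in[\nu]$, together with whichever of $(i,0,0)$ and $(i,\nu+1,0)$ has sign $+1$. The sets $R_i$ are disjoint and connected, and the signs in each sum to $\chi(R_i)=1$.

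Assign capacities $\kappa$ as follows. Grid edges inside a set $R_i$ get $\nu^2$. For each edge $ij$ of $\Gamma$ with $i<j$, the edge from $(i,j,0)\in R_i$ to $(i,j,1)\in R_j$ gets $1$. All other edges get $0$. For a vertex set $S$, let $\mathrm{cost}(S)$ be the capacity of its cut plus $\nu^2|S\setminus\bigcup_iR_i|$.

A set with $\chi(S)=\nu/2$ has cost below $\nu^2$ exactly when it is a union of $\nu/2$ of the sets $R_i$. The minimum cost subject to $\chi(S)=\nu/2$ is therefore the bisection width of $\Gamma$.

Let $V^-$ be the set of negative vertices and put $X=S\,\triangle\,V^-$. The constraint becomes $|X|=k:=|V^-|+\nu/2$. Writing $X_v$ for the indicator of $v\in X$, the indicator that $S$ cuts a grid edge $uv$ is

$$2(1-X_u)(1-X_v)+X_u+X_v-1.$$

Up to a constant, the cost is thus $\sum_{uv}2\kappa_{uv}(1-X_u)(1-X_v)+\sum_v\alpha_vX_v$, with polynomially bounded integers $\alpha_v$. Let $\alpha=\max_v\alpha_v$. When $|X|=k$, this differs by a known constant from

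$$\sum\nolimits_{uv}2\kappa_{uv}(1-X_u)(1-X_v)+\sum\nolimits_v(\alpha-\alpha_v)(1-X_v). \tag{5}$$

Create one group for each grid vertex. For each grid edge $uv$, let the two groups share $2\kappa_{uv}$ coordinates with $y_i=1$ and one coordinate with $y_i=0$. Give group $v$ a further $\alpha-\alpha_v$ private coordinates with $y_i=1$. The intersection graph is the grid, and (5) is the squared error of projecting onto the groups in $X$. Adding groups never increases this error, so the optimal value of (1) determines the bisection width. $\square$

**Proof of Theorem 2.1(b).** Given a graph and $t\ge2$, take its edges as coordinates, with $y=\mathbf 1$. Each vertex gives the group of its incident edges. Let $k=t+1$. An optimal support has $\binom k2$ elements exactly when the graph has a $k$-clique.

For every feasible support $A$, the graph $J_A$ is, apart from isolated vertices, a subgraph of a subdivision of $K_{t+1}$. Its treewidth is at most $t$. The claim follows because, under the hypothesis, $k$-clique on $\nu$ vertices has no algorithm with running time $g(k)\nu^{o(k)}$ [9]. $\square$

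## B Proofs for the Algorithm

**Proof of Lemma 3.2.** Let $I$ be a nonempty subset with $\sum_I\sigma\mu_a=0$. Starting from $s=s^*$, we modify $s$ once for each test in $I$, changing only the entries in its set $Q$. By compatibility, $s$ still agrees with $s^*$ on $C\cup Q$ when that test is processed.

We process the removable tests first. For such a test, replace the entries of $s$ on $Q$ by those of a maximizer $z'$ in (3). During this phase $s\le s^*$. By exactness $s^*$ vanishes on $\partial Q\setminus C$, and hence so does $s$. Thus, before the step, $s$ agrees with $c+z$ on $Q\cup\partial Q$. Every term of $f$ that involves $Q$ depends only on this set. The step therefore changes $f$ by exactly $-\pi_a$, and it changes $w$ by $-\mu_a$.

Next, for each addable test, replace $s$ by $s\vee z$. Its rule is unsound, so $c\le s^*$. Before the step we have

$$s\vee(c+z)=s\vee z,\qquad s\wedge(c+z)=c+(z\wedge s^*).$$

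Submodularity gives

$$f(s\vee z)-f(s)\le f(c+z)-f\big(c+(z\wedge s^*)\big)\le\pi_a.$$

Since $w$ is separable, it changes by $w(z)-w(z\wedge s^*)=\mu_a$.

Each step changes some entry, and the sets $Q$ are disjoint. The final vector thus satisfies $s\ne s^*$ and $w(s)=w(s^*)$. Uniqueness of the optimum yields $0<f(s)-f(s^*)\le\sum_I\sigma\pi_a$. $\square$

**Proof of Lemma 3.3.** The tests in a free set $T$ have disjoint sets $Q$. Every subset sum of their values $\mu_a$ is therefore an integer in $[-2W,2W]$. If $|T|>D$, two distinct subsets have the same sum. Deleting their intersection leaves disjoint subsets $T_1,T_2$ with equal sums, not both empty.

Sign $T_1$ positively and $T_2$ negatively. Then (4) gives $\sum_{T_1}\pi_a>\sum_{T_2}\pi_a$. The opposite signs give the reverse inequality, a contradiction. $\square$

**Proof of Proposition 3.4.** We label tests with signs. A label is *wrong* if it is $+1$ on a test of a rule in $\mathcal P$, or $-1$ on an addable test. Given a complete labeling, we output the rules all of whose tests have label $-1$. If no label is wrong, this set contains $\mathcal P$ and contains no unsound rule.

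Labels are assigned in rounds, and we enumerate all choices in each round. Put $M=28D$ and $\varepsilon=1/(4M)$. At the start of a round, let $U$ be the set of unlabeled tests and let $u=|U|>0$. A test in $U$ is *heavy* if it is incompatible with at least $\varepsilon u$ tests in $U$. Let $L$ be the set of the other tests in $U$. There are two options.

*Option A.* Choose a heavy test $a$. Give label $-1$ to the tests in $U$ that have the same rule as $a$. Give label $+1$ to all other tests in $U$ that are incompatible with $a$.

*Option B.* Give label $+1$ to all heavy tests. Let $p=8D/u$, and for a set $Z$ of signed tests define

$$\Phi(Z):=\sum_{T\subseteq L\ \text{free for }Z}p^{|T|}.$$

Choose a consistent set $Z$ of at most $M$ signed tests from $L$. Consider each $a\in L$ that is compatible with every member of $Z$. If some sign $\sigma$ satisfies

$$\Phi(Z\cup\{(a,\sigma)\})\le\tfrac34\Phi(Z), \tag{6}$$

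give $a$ the label $-\sigma$. If both signs satisfy (6), use $\sigma=+1$.

*Every choice makes progress.* Option A labels at least $\varepsilon u$ tests. We show that Option B labels at least $u/2$.

The members of $Z$ are not heavy, so at most $M\varepsilon u=u/4$ tests in $U$ are incompatible with some member of $Z$. For each remaining $a\in L$, put

$$\Psi_a:=\sum_{T\subseteq L\ \text{free for }Z,\ a\in T}p^{|T|-1}.$$

A set that is free for $Z\cup\{(a,\sigma)\}$ is also free for $Z$. If it is free for both values of $\sigma$, then its union with $\{a\}$ is free for $Z$. Hence

$$\Phi(Z\cup\{(a,+1)\})+\Phi(Z\cup\{(a,-1)\})\le\Phi(Z)+\Psi_a.$$

If (6) fails for both signs, then $\Psi_a>\Phi(Z)/2$. On the other hand, Lemma 3.3 gives

$$\sum\nolimits_a\Psi_a\le\frac Dp\,\Phi(Z)=\frac u8\,\Phi(Z).$$

We have $\Phi(Z)\ge1$, because the empty set is free for a consistent $Z$. So (6) fails for both signs on at most $u/4$ tests, and at most $u/2$ tests stay unlabeled.

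*Some choice gives no wrong label.* Suppose that a heavy test $a$ belongs to a rule in $\mathcal P$, and apply Option A to it. The tests of this rule are not addable. The other tests incompatible with $a$ do not belong to rules in $\mathcal P$, since those rules are pairwise compatible. No label is wrong.

Otherwise, use Option B. The labels on heavy tests are not wrong. To find a suitable $Z$, start with $Z=\emptyset$. If the current $Z$ gives some $a\in L$ a wrong label $-\sigma$, then $(a,\sigma)$ is true and is compatible with all of $Z$. Add it to $Z$ and recompute the labels of this round.

By Lemma 3.2, $Z$ stays consistent, so $\Phi(Z)\ge1$ throughout. By (6), each addition multiplies $\Phi$ by at most $3/4$. Initially $\Phi(\emptyset)\le(1+p)^u\le e^{8D}$. The process therefore stops after at most $8D/\ln(4/3)<M$ additions. The resulting $Z$ is among those enumerated, and it gives no wrong label.

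*Running time.* A run has at most $\varepsilon^{-1}\ln\Lambda+1$ rounds of Option A and at most $\log_2\Lambda+1$ rounds of Option B. It is described by $O(D\log\Lambda)$ symbols from an alphabet of size $O(\Lambda)$, so there are $2^{O(D\log^2\Lambda)}$ runs. By Lemma 3.3, evaluating $\Phi$ involves at most $(\Lambda+1)^D$ sets $T$. Checking that one such set is free takes $2^{O(D)}$ instances of (4). This is within the stated bound. $\square$

**Proof of Lemma 3.5.** Let $P$ be a component of $H[S_j]$. Put

$$C=\partial P\cap\operatorname{supp}(s^*),\qquad B=C\cup(P\setminus S_{j+1}).$$

We first show that $|B|\le3t+3$. Since $P$ is connected, the bags meeting $P$ form a subtree, all of whose nodes have depth at least $j$. Let $X$ be its highest bag. A vertex of $P\setminus S_{j+1}$ lies in a bag of depth $j$, and this bag must be $X$. A vertex of $C$ lies in a bag of the subtree and also in a bag of depth less than $j$, so it lies in $X$ as well. Thus $B\subseteq X$.

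The expansion therefore considers $b=s^*_B$. By soundness, $e=\mathrm{cl}_{\mathcal A}(b)\le s^*$. Each vertex of $P\setminus B$ lies in a component $P'\subseteq P$ of $H[S_{j+1}]$. The neighbors of $P'$ in $\operatorname{supp}(s^*)$ lie in $(P\cup C)\setminus S_{j+1}=B$. Hence $s^*_{\partial P'}\le b$, and the rule of $P'$ gives $e\ge s^*_{P'}$.

It follows that $e$ agrees with $s^*$ on $P\cup C$. Since $\operatorname{supp}(e)\subseteq\operatorname{supp}(s^*)$, the set $P$ is a component of $H[\operatorname{supp}(e)\setminus C]$. Its treewidth is at most $t$, so the rule $(e_C,e_P)=(s^*_{\partial P},s^*_P)$ is included. $\square$

**Proof of Lemma 3.6.** There are at most $(|V|q+1)^{3t+3}$ choices of $b$, at most $2^{3t+3}$ choices of $C$, and at most $|V|$ choices of $Q$. Each rule has at most $4W+1$ tests. This gives $N^{O(t)}$ tests.

By (F2), we can check the treewidth of $H[Q]$ and find a decomposition. As a function of $z'$, each term of $f(c+z')$ is constant or depends on a clique of $H[Q]$, and every clique lies in a bag. The standard dynamic program over this decomposition then computes (3) for all $\mu_a$. Its table is indexed by the values on a bag, the accumulated budget, and one bit recording whether some entry of $z'$ is smaller than that of $z$. It has $N^{O(t)}$ entries. $\square$

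**Proof of Theorem 3.1.** The initial set $\mathcal A=\emptyset$ contains $\mathcal P_{h+1}=\emptyset$ and has only sound rules. Suppose that some branch has a set of sound rules containing $\mathcal P_{j+1}$. By Lemma 3.5, its expansion contains $\mathcal P_j$. By Proposition 3.4, one of its children has a set of sound rules containing $\mathcal P_j$.

After $h+1$ steps, some branch has a set $\mathcal A\supseteq\mathcal P_0$ of sound rules. The rules in $\mathcal P_0$ have $c=0$, and their vectors $z$ sum to $s^*$. Hence $\mathrm{cl}_{\mathcal A}(0)=s^*$, and the algorithm returns it.

We have $D=O(\log N)$ and, by Lemma 3.6, $\log\Lambda=O(t\log N)$. Each step has $2^{O(t^2\log^3N)}$ branches, and there are $O(\log N)$ steps. $\square$

## C Proofs of the Consequences

Throughout, we scale rational data to integers.

**Proof of Theorem 4.1(a).** Use a binary variable $s_i$ for each coordinate with $y_i\ne0$ and a binary variable $s_G$ for each group. Let $H=J_{\operatorname{supp}(y)}$ and $\beta=\|y\|_2^2+1$. Minimize

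$$f(s)=-\sum\nolimits_i y_i^2s_i+\beta\sum\nolimits_{i}\sum\nolimits_{G\ni i}s_i(1-s_G)\quad\text{such that}\quad\sum\nolimits_Gs_G\le k,$$

where $i$ ranges over $\operatorname{supp}(y)$. All quadratic coefficients are negative, so $f$ is submodular.

An optimal $s$ pays no penalty $\beta$, since otherwise $f(s)>0=f(0)$. Hence $A=\{i:s_i=1\}$ maximizes $\|y_A\|_2^2$ subject to $\mathrm{ov}(A)\le k$, and $y_A$ is optimal for (1). The graph $H[\operatorname{supp}(s)]$ is a subgraph of $J_A$, so its treewidth is at most $t$. Theorem 3.1 applies. $\square$

**Proof of Theorem 4.1(b).** Let $\mathcal G^+$ and $\mathcal G^-$ be the two sides of the intersection graph. Each coordinate lies in at most one group from each side. Let $s_G=1$ mean that $G$ is selected when $G\in\mathcal G^+$, and that $G$ is not selected when $G\in\mathcal G^-$. The number of selected groups is

$$|\mathcal G^-|+\sum\nolimits_{G\in\mathcal G^+}s_G-\sum\nolimits_{G\in\mathcal G^-}s_G,$$

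so the constraint has the form in (2), with $W=m$.

Let $f(s)$ be the squared error of projecting onto the selected groups. A coordinate shared by $G\in\mathcal G^+$ and $G'\in\mathcal G^-$ contributes $y_i^2(1-s_G)s_{G'}$, which is submodular. Every other coordinate contributes a unary or constant term. Let $H$ join two groups when they share a coordinate with $y_i\ne0$.

Take an optimal $s$ and the corresponding optimal projection $x$. Every edge of $H[\operatorname{supp}(s)]$ has a selected end in $\mathcal G^+$. It therefore comes from a coordinate of $\operatorname{supp}(x)$ that lies in exactly its two ends. Thus $H[\operatorname{supp}(s)]$ is a minor of $J_{\operatorname{supp}(x)}$ and has treewidth at most $t$. Theorem 3.1 applies. $\square$

**Proof of Corollary 4.2.** For (a), with edge weights $\omega_{uv}\ge0$, take $f(s)=-\sum_{uv}\omega_{uv}s_us_v$ and require $\sum_vs_v=k$. For (b), unary functions and convex functions of $x_u-x_v$ are submodular. Take $w_v(j)=1$ for all $j>0$. In both cases $W=|V|$, and Theorem 3.1 applies. $\square$

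**Proof of Corollary 4.3.** Break ties as in Section 3, and put $\rho=\lceil k^{1/3}\rceil$. Following [17], repeatedly remove a separator from each component of $H[\operatorname{supp}(s^*)]$ that has more than $\rho$ vertices. When a component with $\nu$ vertices is split, charge $\gamma\nu^{-\delta}$ to each of its vertices. The components containing a given vertex shrink geometrically, so its total charge is $O(\rho^{-\delta})$. The removed set $R$ therefore has $O(k^{1-\delta/3})$ vertices.

Enumerate all sets of at most this size and all values on them. For each choice, fix these values, adjust the budget, and run Theorem 3.1 on the other variables with $t=\rho$. The restricted energy is submodular. For the choice $(R,s^*_R)$, its unique optimum is the restriction of $s^*$, whose support has components with at most $\rho$ vertices. That run finds $s^*$, so the best feasible output over all runs is optimal.

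Up to a polynomial factor, the total time is $N^{O(k^{1-\delta/3})}\,2^{O(k^{2/3}\log^4N)}$. Since $\delta\le1$, this is within the stated bound. $\square$
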